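# The Exact Realizability Condition for tanh Recurrent Neural ODEs over Finite Input Sets, and Its Failure for Activations of General Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzalez, Defourneau, Hajri and Petreczky embedded recurrent neural ODEs with a finite input set into polynomial systems and deduced a necessary condition for realizability. We determine how far this condition can be strengthened for ODE-RNNs whose activation is a *sigmoid*, meaning a bounded non-constant solution of $\sigma'=P(\sigma)$ with $P$ polynomial. Over any finite input set, an input-output map is realized by a tanh ODE-RNN if and only if its time derivative is the output of a polynomial system started in a bounded semialgebraic set that is invariant in both time directions. Consequently, every sigmoid ODE-RNN has exactly the input-output map of some tanh ODE-RNN. The reverse simulation is impossible at any width for sigmoids of general type, which arise from almost every $P$ of degree at least three. A tanh network with three neurons and a binary input is already out of their reach. We also give explicit polynomial systems that ODE-LSTMs with the usual activations cannot realize.

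## Introduction

Training a recurrent neural ODE amounts to identifying a control system within a prescribed family. Realization theory asks first which input-output maps that family can represent exactly. For linear systems the answer is finiteness of the rank of the Hankel matrix.

A recurrent neural ODE (ODE-RNN) with activation $\sigma$ is a system
$$\dot x=\vec\sigma(Ax+Bu),\qquad y=Cx,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $\vec\sigma$ applies $\sigma$ to each coordinate. As in [1], inputs are piecewise constant with values in a finite set $U\subset\mathbb R^m$, and $\sigma'=P(\sigma)$ for a polynomial $P$.

By [1, Theorem 2.3], the input-output (i-o) map of such a system, or of an ODE-LSTM, has a polynomial realization. Its observation algebra therefore has finite transcendence degree. A complete realization theory is left open there. We ask how far this necessary condition is from being sufficient, and whether a sufficient condition can, like this one, ignore the activation. Our results are as follows.

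- We give a stronger necessary condition, valid for all bounded non-constant activations in this class. It is **sufficient for tanh over every finite input set**, so it cannot be strengthened further for the class as a whole. It is decidable when the derivative of the map is given by an algebraically observable polynomial system with algebraic data that satisfies the Lie rank condition.
- We prove an **impossibility result at every width** for sigmoids of general type. They cannot realize $\dot y=u\sin t$ with $u\in\{0,1\}$, although tanh can. Hence no single condition characterizes realizability for each activation.
- We show that the condition of [1] is also insufficient for ODE-LSTMs with bounded activations.

We do not obtain a useful bound on the width of the tanh realization, or a characterization for ODE-LSTMs.

**Related work:** The closest results are the necessary conditions of [1] and [2]. Passing to the derivative of the i-o map is an idea from [2]. Uniqueness of the weights of a given network is treated in [3], and approximate simulation in [4, 5]. Tanh networks were embedded into Lotka–Volterra systems in [6], using the monomial changes of variables of [7]. We use such variables too, but embed in the opposite direction. We know of no published necessary and sufficient condition for exact realization by (1) with inputs.

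The alternating sum (7) below is the "cube" construction of discrete tomography; see [8]. Our impossibility result uses an algebraic independence theorem of Noordman, van der Put and Top [10], which extends one of Rosenlicht [9].

## 1. Preliminaries

### 1.1. Activations

A *sigmoid* is a bounded non-constant function $\sigma:\mathbb R\to\mathbb R$ with $\sigma'=P(\sigma)$ for some $P\in\mathbb R[X]$. It is strictly monotone, and its range $J$ is the open interval between two consecutive real roots of $P$. Examples are tanh and the logistic function $S(s)=1/(1+e^{-s})$.

A sigmoid is *of general type* if $P$ has a multiple complex root, or simple complex roots $r,r'$ with $P'(r)/P'(r')\notin\mathbb Q$. Examples come from $P=X^2(1-X)$ and $P=X(1-X)(X+\sqrt2)$. In each degree at least three, the polynomials that violate this condition form a null set.

### 1.2. Polynomial systems and invariant sets

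Let $f_\alpha$, $\alpha\in U$, be polynomial vector fields on $\mathbb R^d$, with Lie derivatives $L_\alpha$. A set is *invariant* if it contains every maximal integral curve of an $f_\alpha$ that meets it. This includes negative times. An invariant set is *complete* if these curves are defined on all of $\mathbb R$. Bounded invariant sets are complete.

Complements, intersections and closures of invariant sets are invariant. So are their Zariski closures, because the ideal of an invariant set is stable under each $L_\alpha$ and integral curves are analytic.

**Definition 1.1.** A *rate realization* of an i-o map $p$ consists of polynomial vector fields $f_\alpha$, polynomial maps $g_\alpha$ and vectors $v_0,y_0$ such that, for every input $u$ and all $t\ge0$,
$$\dot v=f_{u(t)}(v),\qquad v(0)=v_0,\qquad p(u)(t)=y_0+\int_0^t g_{u(s)}(v(s))\,ds .$$
It is

- *confined* if $v_0$ lies in a bounded invariant semialgebraic set;
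- *lossless* if $\langle v,f_\alpha(v)\rangle=0$ for all $v$ and $\alpha$;
- *algebraically observable* if the components of the $g_\alpha$ and their iterated Lie derivatives generate $\mathbb R[v]$.

A polynomial realization with output map $g$ gives a rate realization with $g_\alpha=L_\alpha g$.

Given two polynomial systems with outputs, call states $v,v'$ *equivalent* if the corresponding outputs and all their iterated Lie derivatives agree at these states. Two realizations of the same map have equivalent initial states, as one sees by differentiating with respect to dwell times. The same holds for two rate realizations, with the $g_\alpha$ as outputs.

**Lemma 1.2.** If $\Gamma'$ is a complete invariant semialgebraic set of the second system, then the states of the first system that are equivalent to a state of $\Gamma'$ form an invariant semialgebraic set.

*Proof.* Equivalent pairs form an algebraic set, by Hilbert's basis theorem, and this set is invariant for the product system. Apply the Tarski–Seidenberg theorem. Completeness of $\Gamma'$ ensures that the partner trajectory exists for as long as the first one does. ∎

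### 1.3. Tools

We use basic semialgebraic geometry [11] and the following three theorems.

**(T1) Stengle** [11, §4.4]. If a polynomial $\gamma$ is strictly positive on a real algebraic set, then $s_1\gamma=1+s_2$ on that set for some sums of squares of polynomials $s_1,s_2$.

**(T2) Krivine** [12]. Let $T\subset\mathbb R[z]$ be closed under sums and products. Suppose that it contains $\mathbb R_{\ge0}$ and, for some $c>0$, all the polynomials $c\pm z_j$. Then $T$ contains every polynomial that is strictly positive on $\{z:t(z)\ge0\text{ for all }t\in T\}$.

**(T3)** [10, Theorem 2.1 and Remark 2.2]. Suppose that the form $ds/P(s)$ on $\mathbb P^1$ is not the pull-back of an invariant form on $\mathbb G_a$, $\mathbb G_m$ or an elliptic curve. Then there is a non-constant rational function $\phi$ such that non-constant solutions of $s'=P(s)$ with distinct images under $\phi$ are algebraically independent over $\mathbb C$.

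## 2. Realization theory of ODE-RNNs

### 2.1. The exact condition

**Theorem 2.1.** *Let $U\subset\mathbb R^m$ be any finite set and let $p$ be an i-o map over $U$. The following are equivalent.*

1. *$p$ is realized by an ODE-RNN with activation* tanh.
2. *$p$ is realized by an ODE-RNN with some sigmoid activation.*
3. *$p$ has a confined rate realization.*
4. *$p$ has a lossless rate realization.*

The proof occupies Subsections 3.1–3.3. The fields $f_\alpha$ may be unrelated for different $\alpha$, whereas the network sees the input only through $Bu$, and $U$ may consist of many points on a line. Example 4.3 shows that confinement cannot be weakened to boundedness of the trajectories.

Under an observability assumption, the condition can be tested on a given realization.

**Corollary 2.2.** *Suppose that an algebraically observable rate realization of $p$ on $\mathbb R^d$ is given.*

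1. *The map $p$ is realized by a* tanh *ODE-RNN if and only if this realization is confined.*
2. *Let $O$ be the set where the Lie algebra generated by the $f_\alpha$ has rank $d$, and suppose that $v_0\in O$. Then confinement is equivalent to boundedness of the connected component of $v_0$ in $O$. This is decidable if $v_0$ and the coefficients of the $f_\alpha$ are algebraic numbers.*

### 2.2. Activations of general type

**Theorem 2.3.** *Let $p$ be a scalar i-o map with a rate realization whose initial state lies in a compact invariant semialgebraic set $\Gamma$. Suppose that there are $\alpha,\beta\in U$ such that $g_\beta-g_\alpha$ is non-constant along every integral curve of $f_\alpha$ in $\Gamma$. Then no ODE-RNN whose activation is a sigmoid of general type realizes $p$, whatever its dimension.*

The proof is in Subsection 3.5. Every such map is realized by a tanh network, by Theorem 2.1. Such maps exist whenever $|U|\ge2$ (Example 4.1). We therefore obtain the following.

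**Corollary 2.4.** *If $2\le|U|<\infty$ and $\sigma$ is a sigmoid of general type, then the i-o maps of ODE-RNNs with activation $\sigma$ form a proper subclass of those with activation* tanh.

## 3. Proofs

### 3.1. Reduction to Lotka–Volterra form

**Lemma 3.1.** If $p$ has a confined rate realization, then it has a rate realization with the following property. There are an invariant real algebraic set $Z'$ and a polynomial $\theta$, nowhere zero on $Z'$, such that $\Omega=Z'\cap\{\theta\le0\}$ is compact and contains the initial state. In particular, $\Omega$ is invariant.

*Proof.* We use the following construction twice.

*Lifting.* Start with polynomials $e_1,\dots,e_r$. As long as some $L_\alpha e_i$ lies outside the ideal generated by the list, append it. This terminates and gives a vector $e$ with $L_\alpha e=M_\alpha e$ for polynomial matrices $M_\alpha$. If $e_l$ was appended as $L_\alpha e_i$, take row $i$ of $M_\alpha$ to be the $l$-th unit vector. Adjoin a scalar $\tau$ and a vector $\omega$ with dynamics
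$$\dot\tau=\tfrac12\kappa_\alpha\tau,\qquad \dot\omega=M_\alpha\omega-\kappa_\alpha\omega,\qquad \kappa_\alpha=\langle\omega,M_\alpha\omega\rangle .$$

The set $\{e=0\}$ is invariant. Along a curve outside it, $(\tau,\omega)=(\pm|e|^{1/2},e/|e|)$ solves the new equations. Hence every invariant set $E\subset\{e\ne0\}$ has the invariant *lift*
$$\{(v,\tau,\omega):v\in E,\ e(v)=\tau^2\omega,\ |\omega|=1\}.$$
We need the following property.

> (N) On an invariant subset of $\{|\omega|=1\}$, the coordinates $\omega_1,\dots,\omega_r$ cannot all vanish on a non-empty relatively open set.

Indeed, if $\omega_i$ vanishes on such an open set, so does $L_\alpha\omega_i$. When $e_l$ was appended as $L_\alpha e_i$, this derivative is $\omega_l-\kappa_\alpha\omega_i$. By induction all coordinates of $\omega$ would vanish, which is impossible.

*First lift.* Let $\Gamma\ni v_0$ be bounded, invariant and semialgebraic. Choose finitely many polynomials $q_i$ whose signs determine membership in $\Gamma$. Apply the construction to each $q_i$ separately, obtaining $e^i,\tau_i,\omega^i$. Put $I=\{i:e^i(v_0)\ne0\}$.

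Let $Z^*$ be the simultaneous lift, for $i\in I$, of the invariant set on which $e^i\neq0$ exactly for $i\in I$. Then $Z^*=Z\cap\{\pi\ne0\}$, where $Z$ is algebraic and $\pi=\prod_{i\in I}\tau_i$. On $Z^*$ we have $q_i=0$ for $i\notin I$, and $q_i$ has the sign of $\omega^i_1$ for $i\in I$.

Split $Z^*$ into the invariant sets $\Omega_0$, where $v\in\Gamma$, and $\Omega_1$, where $v\notin\Gamma$. The set $\Omega_0$ is bounded. We claim that the two closures are disjoint. Their intersection is invariant, so by (N) each set $\{\omega_1^i\ne0\}$ is open and dense in it. If the intersection were non-empty, it would contain a point where all $\omega^i_1\ne0$. Near that point membership in $\Gamma$ is constant on $Z^*$, a contradiction.

There is therefore a polynomial $\theta$ in the coordinates $z$ of the lifted space such that $\theta<-1$ on $\overline{\Omega_0}$, $\theta>1$ on $\overline{\Omega_1}$, and $\theta\to+\infty$ at infinity. To obtain it, take $R$ with $\overline{\Omega_0}\subset\{|z|<R\}$, use Weierstrass approximation on $\{|z|\le2R\}$, and add $(|z|/R)^{2j}$ with $j$ large.

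*Second lift.* The polynomial $\theta^2-1$ is positive on $Z^*$. Apply (T1) on $\{(z,t):z\in Z,\ t\pi=1\}$ and clear denominators. This gives polynomials $e_1,\dots,e_r$, with $e_r$ a power of $\pi$, such that
$$(\theta^2-1)\sum_{i\le r'}e_i^2=\sum_{r'<i\le r}e_i^2\qquad\text{on }Z^*. \tag{2}$$
Lift $Z^*$ using this list, and let $Z'$ be the Zariski closure of the lift. It is invariant. On it we have $|\omega|=1$, $\tau^4=|e|^2$, and (2) with $\omega_i$ in place of $e_i$.

On the open subset of $Z'$ where $\theta^2<1$, the last identity forces $\omega_1=\dots=\omega_r=0$. By (N), this subset is empty. Finally, $Z'\cap\{\theta\le0\}$ is closed and bounded, and it contains a lift of $v_0$. ∎

**Lemma 3.2.** In the setting of Lemma 3.1 there are positive functions $w_1,\dots,w_N$ on $\Omega$, with $N\ge2$ and $\sum_iw_i=1$, whose linear span $W$ contains every $L_\alpha\log w_i$ and every component of every $g_\alpha$.

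*Proof.* Let $z_j$ now denote all the coordinates, and take $c>\max_j\max_\Omega|z_j|$. List the polynomials $-\theta$ and $c\pm z_j$ as $b_1,b_2,\dots$. They are positive on $\Omega$, and $\Omega=\{z\in Z':b_i(z)\ge0\text{ for all }i\}$. Call a positive constant times a product of integer powers of the $b_i$ a *monomial*.

Choose finitely many monomials $\mu_j$ whose span contains all $L_\alpha\log b_i$ and all components of the $g_\alpha$. Rescale them so that $\mu_j<1$ on $\Omega$.

Apply (T2) to the set of polynomials that agree on $Z'$ with a polynomial in the $b_i$ having non-negative coefficients. For large $a$, the polynomial $(1-\mu_j)\prod_ib_i^a$ belongs to this set. Hence $1-\mu_j$ is a sum of monomials on $\Omega$.

Averaging the identities $1=\mu_j+(1-\mu_j)$ writes $1$ as a sum of monomials $w_i$, among which is a multiple of each $\mu_j$. Each $L_\alpha\log w_i$ is a linear combination of the $L_\alpha\log b_l$, so it lies in $W$. ∎

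### 3.2. A linear identity

The next lemma will let a network apply a state-dependent term for one input value and suppress it for all the others.

Fix $k\ge0$ and put $H=\{(x,y)\in\mathbb Q^2:x>0\}$. Consider the real vector space with basis the symbols $X(x,y)$ and $Y(x,y)$, for $(x,y)\in H$. Call a centre $c$ and a direction $(\xi,\eta)$ *admissible* if

- $c\in\{(0,0),(0,1),(0,2)\}$ and $(\xi,\eta)\in H$; or
- $c=(1,0)$, $\xi=0$ and $\eta$ is a positive integer.

For such data define
$$R(c;\xi,\eta)=\sum_{j=0}^k(-1)^j\binom kj2^j\,(\xi X+\eta Y)\big(c+2^j(\xi,\eta)\big). \tag{3}$$

**Lemma 3.3.** $Y(1,0)$ is a finite linear combination of the vectors (3).

*Proof.* Take a linear functional that annihilates all vectors (3), and use it to regard $X$ and $Y$ as real functions on $H$. It suffices to show that $Y(1,0)=0$.

For $a=0,1,2$ put $\Pi_a=xX+(y-a)Y$. Then
$$\Pi_0-2\Pi_1+\Pi_2=0,\qquad Y=\Pi_0-\Pi_1. \tag{4}$$
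If $k=0$, then all $\Pi_a$ vanish and we are done. Assume $k\ge1$.

For $\rho\in\mathbb Z$, the relations with centre $(0,a)$ and directions $2^{-n-k}(1,\rho)$ say that the sequence $n\mapsto\Pi_a(2^{-n},a+2^{-n}\rho)$ has vanishing $k$-th differences. Thus there are sequences $G_{a,j}:\mathbb Z\to\mathbb R$ with
$$\Pi_a(2^{-n},a+2^{-n}\rho)=\sum_{j<k}n^jG_{a,j}(\rho),\qquad n\ge0 .$$
Let $T$ be the shift in $\rho$, and let $(\epsilon_0,\epsilon_1,\epsilon_2)=(1,-2,1)$. Evaluating the first identity in (4) at $(2^{-n},2+2^{-n}\rho)$ gives
$$\sum_{a,j}n^j\,T^{(2-a)2^n}\,\epsilon_aG_{a,j}=0,\qquad n\ge0. \tag{5}$$

The rows $(n^jT^{(2-a)2^n})_{a,j}$ span $\mathbb R(T)^{3k}$. Otherwise there would be polynomials $c_{a,j}(T)$, not all zero, with
$$\sum_aT^{(2-a)2^n}\sum_jn^jc_{a,j}(T)=0\qquad\text{for all }n\geq 0.$$
For large $n$ the three blocks involve disjoint powers of $T$. Each inner sum then vanishes for all large $n$, which forces every $c_{a,j}$ to be zero.

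By Cramer's rule applied to (5), a non-zero polynomial in $T$ annihilates all the $G_{a,j}$. It also annihilates $y\mapsto Y(1,y)=G_{0,0}(y)-G_{1,0}(y-1)$. This two-sided sequence is therefore an exponential polynomial $\sum_\lambda\pi_\lambda(y)\lambda^y$ with $\lambda\in\mathbb C^*$. So is
$$h(\eta)=\sum_{j=0}^k(-1)^j\binom kj2^j\,Y(1,2^j\eta),\qquad\eta\in\mathbb Z .$$
The relations with centre $(1,0)$ give $h(\eta)=0$ for all $\eta\ge1$. Hence $h$ vanishes identically, and $0=h(0)=(-1)^kY(1,0)$. ∎

### 3.3. Proof of Theorem 2.1

The implication 1⇒2 is immediate. For 4⇒3, use the set $\{|v|=|v_0|\}$.

For 2⇒3 we use the variables of [1, 2], namely $v_\beta=\vec\sigma(Ax+B\beta)$ for $\beta\in U$. Under the input value $\alpha$,
$$\dot v_{\beta,j}=P(v_{\beta,j})\,(Av_\alpha)_j,\qquad \dot y=Cv_\alpha .$$
The box $J^{n|U|}$ is invariant because $P$ vanishes at the endpoints of $J$.

For 1⇒4, add the variables $s_{\beta,j}=1/\cosh(Ax+B\beta)_j$. The equations
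$$\dot v_{\beta,j}=s_{\beta,j}^2(Av_\alpha)_j,\qquad \dot s_{\beta,j}=-v_{\beta,j}s_{\beta,j}(Av_\alpha)_j$$
are lossless.

It remains to prove 3⇒1. Take $\Omega$ and $w_1,\dots,w_N$ from Lemma 3.2. We construct a finite-dimensional space $\Lambda$ of functions on $\Omega$ whose time derivatives are linear combinations of neurons with arguments in $\Lambda$ itself.

*Step 1: the space $\Lambda$.* Put $k=|U|-1$ and fix one representation of $Y(1,0)$ as in Lemma 3.3. It uses a finite set $\mathcal D$ of directions. Choose $\delta>0$ such that $\xi+\eta s>0$ whenever $(\xi,\eta)\in\mathcal D$ and $0<s\le2\delta$. Let $\mathcal C$ be the finite set of positive numbers among $1$, $\xi$, $\xi+\delta\eta$ and $\xi+2\delta\eta$, for $(\xi,\eta)\in\mathcal D$.

Let $\mathcal G$ be the finite family of positive functions
$$F=\sum_{i\in I}c_i\,w_i\prod_{j=1}^Nm_{ij}, \tag{6}$$
where $\emptyset\ne I\subset\{1,\dots,N\}$, $c_i\in\mathcal C$ and $m_{ij}\in\{1,\,2,\,2\delta w_j,\,4\delta w_j\}$. Let $\Lambda$ be the linear span of $1$ and all $\log F$ with $F\in\mathcal G$. It contains each $\log w_i$, and hence the logarithm of each term in (6).

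Let $\mathcal V$ be the span of the functions $(\alpha,z)\mapsto S(\zeta(z)+\ell(\alpha))$ on $U\times\Omega$, with $\zeta\in\Lambda$ and $\ell$ affine. Call a function $\chi$ on $\Omega$ *switchable* if $\mathbf 1_{\{\alpha=\beta\}}\,\chi\in\mathcal V$ for every $\beta\in U$. Switchable functions form a vector space.

*Step 2: finite differences are switchable.* Fix $\beta\in U$. For each $\gamma\in U\setminus\{\beta\}$ choose an affine function $\ell_\gamma$ with $\ell_\gamma(\gamma)=0$ and $\ell_\gamma(\beta)=\log2$. For $\zeta\in\Lambda$ consider
$$\sum_{E\subset U\setminus\{\beta\}}(-1)^{|E|}\,S\Big(\zeta+\sum_{\gamma\in E}\ell_\gamma(\alpha)\Big). \tag{7}$$
At $\alpha=\gamma\neq\beta$, the terms cancel in pairs. At $\alpha=\beta$, the sum equals
$$\Delta(\zeta):=\sum_{j=0}^k(-1)^j\binom kjS(\zeta+j\log2).$$
Thus $\Delta(\zeta)$ is switchable.

*Step 3: products are switchable.* Let $w\in\{\delta w_j,2\delta w_j\}$ for some $j$. Let $\varphi,\psi$ be positive functions such that the logarithms of
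$$\varphi,\quad\psi,\quad\psi+\varphi,\quad\psi+w\varphi,\quad\psi+2w\varphi \tag{8}$$
lie in $\Lambda$. We claim that $w\varphi/(\varphi+\psi)$ is switchable.

In the fixed representation of $Y(1,0)$, substitute
$$X(x,y)\mapsto\frac{\varphi}{\psi+(x+yw)\varphi},\qquad Y(x,y)\mapsto\frac{w\varphi}{\psi+(x+yw)\varphi}.$$
For a centre $c=(c_1,c_2)$ and a direction $(\xi,\eta)$ that occur, put
$$D=\psi+(c_1+c_2w)\varphi,\qquad M=(\xi+\eta w)\varphi .$$
Both are positive, so the denominators $D+2^lM$, $0\le l\le k$, do not vanish.

We have $\log D\in\Lambda$ by (8). We also have $\log M\in\Lambda$. This is clear if $\xi=0$, and otherwise it holds because $\xi+\eta w=\xi\sum_iw_i+\eta w\in\mathcal G$. Since
$$\frac{2^lM}{D+2^lM}=S\big(\log(M/D)+l\log2\big),$$
the vector (3) is mapped to the switchable function $\Delta(\log(M/D))$. The symbol $Y(1,0)$ is mapped to $w\varphi/(\varphi+\psi)$, which proves the claim.

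*Step 4: the family is closed.* Take $F$ as in (6) with $|I|\ge2$. Let $\varphi$ be its $i$-th term and put $\psi=F-\varphi\in\mathcal G$. We show that $w_j\varphi/F$ is switchable for every $j$.

Suppose first that $m_{ij}\in\{1,2\}$, and put $w=2\delta w_j/m_{ij}$. The functions $\psi+w\varphi$ and $\psi+2w\varphi$ arise from $F$ by replacing $m_{ij}$ with $2\delta w_j$ and $4\delta w_j$. They belong to $\mathcal G$, so Step 3 applies. In particular, taking $F=\sum_iw_i=1$ and summing over $i$ shows that $w_j$ itself is switchable.

Suppose next that $m_{ij}\in\{2\delta w_j,4\delta w_j\}$, and put $w=m_{ij}/2$. The functions $(\varphi+w\psi)/w$ and $(\varphi+2w\psi)/(2w)$ arise from $F$ by replacing $m_{ij}$ with $2$ and $1$. Step 3, with $\varphi$ and $\psi$ exchanged, shows that $w_j\psi/F$ is switchable. Hence so is $w_j\varphi/F=w_j-w_j\psi/F$.

If $|I|=1$, then $w_j\varphi/F=w_j$ is switchable as well. Now sum over the terms $\varphi$ of any $F\in\mathcal G$:
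$$L_\alpha\log F=\sum_\varphi\frac\varphi F\,L_\alpha\log\varphi,\qquad L_\alpha\log\varphi\in W .$$
So each $L_\alpha\log F$ is switchable, as is each component of $g_\alpha$. Summing over input values, we find that $\mathcal V$ contains $(\alpha,z)\mapsto L_\alpha\zeta(z)$ for every $\zeta\in\Lambda$, and the components of $(\alpha,z)\mapsto g_\alpha(z)$.

*Step 5: the network.* We have $S(s)=\frac12+\frac12\tanh(s/2)$, constants are multiples of $\tanh1$, and $\Lambda$ is finite-dimensional. Hence finitely many functions
$$\nu_l(\alpha,z)=\tanh\big(\zeta_l(z)+B_l\alpha\big),\qquad\zeta_l\in\Lambda,\quad B_l\in\mathbb R^{1\times m},$$
span a space containing all the functions listed at the end of Step 4.

Along the trajectory $z(t)$ driven by $u$, define $x_l(t)=\int_0^t\nu_l(u(s),z(s))\,ds$. Integration gives
$$\zeta_l(z(t))=\zeta_l(z(0))+A_lx(t),\qquad p(u)(t)=y_0+Cx(t),$$
with $A_l$ and $C$ independent of $u$. Therefore
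$$\dot x_l=\tanh\big(A_lx+B_lu+\zeta_l(z(0))\big).$$
Add one neuron with zero incoming weights and initial value $1$. It stays constant and supplies the terms $\zeta_l(z(0))$ and $y_0$. The resulting system has the form (1) and realizes $p$. ∎

### 3.4. Proof of Corollary 2.2

If a tanh network realizes $p$, then $p$ has a second rate realization, with a bounded invariant semialgebraic set $\Gamma'$ containing its initial state. Lemma 1.2 gives an invariant semialgebraic set $\Gamma\ni v_0$ for the given realization. By algebraic observability, each coordinate of $v\in\Gamma$ is a fixed polynomial in an equivalent state $v'\in\Gamma'$. Thus $\Gamma$ is bounded. The converse is Theorem 2.1.

By the orbit theorem for analytic vector fields [13], the component of $v_0$ in $O$ is the smallest invariant set containing $v_0$. The $\mathbb R[v]$-modules generated by the brackets of length at most $j$ stabilize, and they do so as soon as two consecutive ones coincide. Hence $O$ is the complement of an algebraic set that can be computed using Gröbner bases. Its connected components are semialgebraic and computable, and their boundedness is decidable [14]. ∎

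### 3.5. Proof of Theorem 2.3

**Lemma 3.4.** If $\sigma$ is a sigmoid of general type and $c\ne0$ is real, then $\sigma(t)$ and $\sigma(t+c)$ are algebraically independent.

*Proof.* We check the hypothesis of (T3). There is no non-constant map from $\mathbb P^1$ to an elliptic curve. A pull-back from $\mathbb G_m$ has simple poles with rationally proportional residues, whereas the residue of $ds/P$ at a simple root $r$ is $1/P'(r)$. Finally, suppose that $ds/P=df$ with $f$ rational. Since $P$ has at least two distinct roots, counting poles gives $\deg f\le\deg P-2$. But $f-f(\infty)$ vanishes to order $\deg P-1$ at infinity, a contradiction.

So (T3) applies. The functions $\phi(\sigma(t))$ and $\phi(\sigma(t+c))$ are distinct, since otherwise $\phi$ would take a single value at the infinitely many points $\sigma(t_0+jc)$, $j\in\mathbb Z$. ∎

**Lemma 3.5.** Let $\Phi$ be a smooth function with rational partial derivatives on an open box. The minimizers of $\Phi$ on a semialgebraic subset of the box form a semialgebraic set.

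*Proof.* Partition the subset into finitely many smooth semialgebraic manifolds. The critical set of $\Phi$ on each is semialgebraic, because $d\Phi$ is rational. Partition these critical sets into finitely many connected smooth semialgebraic manifolds. Then $\Phi$ is constant on each piece, and the set of minimizers is a union of pieces. ∎

Suppose now that an ODE-RNN with an activation $\sigma$ of general type realizes $p$. Let $\mathcal H$ be the set of functions $t\mapsto(g_\beta-g_\alpha)(v(t))$ on $\mathbb R$, where $v$ is an integral curve of $f_\alpha$ in $\Gamma$. It is invariant under time shifts and contains no constant function. It is closed under pointwise limits because $\Gamma$ is compact.

Consider systems of the form
$$\dot\xi=A\vec\sigma(\xi)+a,\qquad\dot\delta=0,\qquad h=c^{\mathsf T}\big(\vec\sigma(\xi+\delta)-\vec\sigma(\xi)\big),\qquad\xi,\delta\in\mathbb R^n. \tag{9}$$
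Some such system has a trajectory with output $h\in\mathcal H$. Indeed, run the network with the constant input $\alpha$ and take $\xi=Ax+B\alpha$, $\delta=B(\beta-\alpha)$, $a=0$ and $c^{\mathsf T}=C$. Then $h(t)$ is the jump in $\dot y$ caused by switching to $\beta$ at time $t$. So $h$ agrees with an element of $\mathcal H$ for $t\ge0$, and by analyticity for all $t$.

Among all systems (9) with such a trajectory, fix one with $n$ minimal. Then $n\ge1$. Let $\mathcal X$ be the set of initial states $(\xi,\delta)$ whose output lies in $\mathcal H$. It is non-empty, closed and invariant.

In the coordinates $r=\vec\sigma(\xi)$ and $r'=\vec\sigma(\xi+\delta)$, the system is polynomial:
$$\dot r_j=P(r_j)(Ar+a)_j,\qquad \dot r'_j=P(r'_j)(Ar+a)_j,\qquad h=c^{\mathsf T}(r'-r). \tag{10}$$
By Lemma 1.2, $\mathcal X$ is a semialgebraic subset of $J^{2n}$ in these coordinates.

*The map $\delta$ is proper on $\mathcal X$.* Otherwise there is a sequence in $\mathcal X$ along which $\delta$ converges, each $\xi_j$ converges in $[-\infty,+\infty]$, and at least one of these limits is infinite. The points $(r,r')$ then converge in the compact invariant box $\bar J^{2n}$. The solution of (10) through the limit point has its output in $\mathcal H$.

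For an index with infinite limit, $r_j$ and $r_j'$ equal the same endpoint of $J$ throughout this solution. Such an index contributes nothing to $h$ and only a constant to $Ar+a$. The remaining coordinates stay in $J$ and form a system (9) of smaller dimension. This contradicts minimality.

*Making $\delta$ constant.* Choose signs $\varepsilon_j$ such that
$$\mathcal X^+=\mathcal X\cap\{\varepsilon_j\delta_j\ge0\text{ for all }j\}$$
is non-empty. It is semialgebraic, since the sign of $r'_j-r_j$ determines that of $\delta_j$. By properness, the minimizers of $\sum_j\varepsilon_j\delta_j$ on $\mathcal X^+$ form a non-empty compact set $\mathcal X_0$. For $j=1,\dots,n$, let $\mathcal X_j$ be the set of minimizers of $\delta_j$ on $\mathcal X_{j-1}$.

Each $\delta_j$ is conserved, and its differential
$$d\delta_j=\frac{dr_j'}{P(r_j')}-\frac{dr_j}{P(r_j)}$$
is rational. By Lemma 3.5, $\mathcal X_n$ is a non-empty invariant semialgebraic set on which $\delta$ is constant.

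*Conclusion.* If $\delta_j=0$ on $\mathcal X_n$, then $r'_j-r_j=0$ there. If $\delta_j\ne0$, the projection of $\mathcal X_n$ to the $(r_j,r'_j)$-plane is a semialgebraic subset of the curve $\{(\sigma(t),\sigma(t+\delta_j))\}$. It has empty interior, so a non-zero polynomial vanishes on it. By Lemma 3.4 and analyticity, it contains no arc of that curve. Thus $r_j$ and $r_j'$ are constant along each trajectory in $\mathcal X_n$.

In both cases $r'_j-r_j$ is constant along such a trajectory. Its output is therefore a constant element of $\mathcal H$, a contradiction. ∎

## 4. Examples

**Example 4.1 (switching a sinusoid).** Let $|U|\ge2$, fix $\beta\in U$, and put
$$p(u)(t)=\int_0^t\mathbf 1_{\{u(s)=\beta\}}\sin s\,ds .$$
Rotation of the unit circle gives a lossless rate realization, so a tanh network realizes $p$. Theorem 2.3 applies with $\Gamma$ the circle. Hence no ODE-RNN with a sigmoid of general type realizes $p$.

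**Example 4.2 (three tanh neurons).** Let $U=\{0,1\}$ and consider
$$\dot x_1=\tanh x_2,\quad\dot x_2=\tanh(-x_1),\quad\dot x_3=\tanh(x_1+u),\quad y=x_3,\quad x(0)=(1,0,0).$$
The variables $v=(\tanh x_1,\tanh x_2,\tanh(x_1+1))$ give a rate realization with $g_0=v_1$ and $g_1=v_3$. They run through the periodic orbit in $(-1,1)^3$ defined by
$$(1-v_1^2)(1-v_2^2)=1-\tanh^21,\qquad v_3(1+v_1\tanh1)=v_1+\tanh1 .$$
This orbit is compact and semialgebraic, and $v_3-v_1$ is non-constant on it. By Theorem 2.3, no ODE-RNN with a sigmoid of general type has the same i-o map.

The last two examples concern the ODE-LSTMs of [1]. With $\odot$ the coordinatewise product, these are the systems
$$\dot x=\mathfrak U^0x+g^2\odot x+g^3\odot g^1,\qquad\dot z=g^4,\qquad y=C(x,z),$$
$$g^i=\vec\sigma_i\big(\mathfrak U^i(z\odot\vec\sigma_5(x))+\mathfrak W^iu+b^i\big),\qquad\sigma_i'=P_i(\sigma_i).$$

**Example 4.3 (bounded trajectories do not suffice).** Let $|U|=1$, and let $p$ be the output $v_1$ of the van der Pol system
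$$\dot v_1=v_2,\qquad\dot v_2=(1-v_1^2)v_2-v_1,$$
started on its limit cycle. This output is periodic and satisfies the necessary condition of [1]. Yet *no ODE-LSTM whose five activations are bounded realizes it*. Taking $\sigma_5\equiv1$ shows that this also excludes every sigmoid ODE-RNN.

Suppose that such a network exists. Embed it as in [1], by adjoining $\vec\sigma_5(x)$ and the gates as variables. The set where each new variable lies in the range of its activation is semialgebraic and invariant. It is complete because there $|\dot x|\le c(1+|x|)$ and $|\dot z|\le c$.

Lemma 1.2 gives an invariant semialgebraic set $\Gamma\subset\mathbb R^2$ containing the cycle. It is complete, since along its curves $v_1$ extends analytically to $\mathbb R$ and $v_2=\dot v_1$. The boundary of $\Gamma$ is invariant and lies in an algebraic curve. By Odani's theorem [15], no non-constant van der Pol trajectory lies in an algebraic curve. So the boundary is contained in $\{0\}$, and $\Gamma\supset\mathbb R^2\setminus\{0\}$.

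However, in reversed time the variables $a=v_1$ and $b=v_2+v_1^3/3-v_1$ satisfy $\dot a=a^3/3-a-b$ and $\dot b=a$. The region $\{a\ge4,\ b\le a\}$ is forward invariant for these equations, and $\dot a\ge a^3/5$ there. These solutions blow up, contradicting completeness.

**Example 4.4 (a threshold for standard ODE-LSTMs).** Let $\sigma_2=\sigma_3=\sigma_4=S$, $\sigma_1=\sigma_5=\tanh$ and $U=\{0,1\}$. *The i-o map of $\dot y=\lambda uy$, $y(0)=1$, is realized by such an ODE-LSTM if and only if $|\lambda|<1$.*

If $\lambda=\tanh(w/4)$, one cell suffices. Take $\mathfrak W^2=w$, $b^2=-w/2$, $\mathfrak U^0=-S(-w/2)$, $x(0)=1$ and $y=x$, with all other weights and biases zero.

Conversely, let $F_0,F_1$ be the vector fields of a realization. They are analytic and complete, so the formula for the output in terms of dwell times extends to negative dwell times. Alternate $F_1$ for time $t/j$ with $F_0$ for time $-t/j$, repeat this $j$ times, and let $j\to\infty$. By the Lie–Trotter formula, the output along the flow of $F_1-F_0$ is $e^{\lambda t}$ for all real $t$.

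Along this flow we have $|\dot x_i|\le\vartheta|x_i|+2$ and $|\dot z_i|\le1$, where
$$\vartheta=\max_i\sup_s|S(s+\mathfrak W^2_i)-S(s)|=\max_i\tanh(|\mathfrak W_i^2|/4)<1 .$$
Hence $|\lambda|\le\vartheta<1$.

## 5. Conclusions and perspectives

Over a finite input set, existence of a confined rate realization is the strongest necessary condition that holds for all sigmoid ODE-RNNs. It characterizes the i-o maps of tanh networks. With at least two input values, it is insufficient for every sigmoid of general type.

Three questions remain open here:

- How does the least width of a tanh realization grow with the polynomial system and with $|U|$?
- Which maps are realized when $\deg P\ge3$, the roots of $P$ are simple, and all ratios $P'(r)/P'(r')$ are rational?
- What is the exact condition for standard ODE-LSTMs? Example 4.4 shows that it cannot be invariant under rescaling of time.

## References

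[1] M. Gonzalez, T. Defourneau, H. Hajri, M. Petreczky, Realization theory of recurrent neural ODEs using polynomial system embeddings, arXiv:2205.11989.

[2] T. Defourneau, M. Petreczky, Realization theory of recurrent neural networks and rational systems, arXiv:1903.05609.

[3] F. Albertini, E. D. Sontag, For neural networks, function determines form, *Neural Networks* 6 (1993).

[4] K. Funahashi, Y. Nakamura, Approximation of dynamical systems by continuous time recurrent neural networks, *Neural Networks* 6 (1993).

[5] J. Hanson, M. Raginsky, Universal simulation of stable dynamical systems by recurrent neural nets, *Learning for Dynamics and Control* (2020).

[6] Y. Moreau, S. Louies, J. Vandewalle, L. Brenig, Embedding recurrent neural networks into predator-prey models, *Neural Networks* 12 (1999), 237–245.

[7] L. Brenig, Complete factorisation and analytic solutions of generalized Lotka–Volterra equations, *Phys. Lett. A* 133 (1988), 378–382.

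[8] J. Matoušek, A. Přívětivý, P. Škovroň, How many points can be reconstructed from $k$ projections?, *SIAM J. Discrete Math.* 22 (2008).

[9] M. Rosenlicht, The nonminimality of the differential closure, *Pacific J. Math.* 52 (1974).

[10] M. P. Noordman, M. van der Put, J. Top, Autonomous first order differential equations, arXiv:1904.08152.

[11] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[12] J.-L. Krivine, Anneaux préordonnés, *J. Analyse Math.* 12 (1964). See also M. Marshall, *Positive Polynomials and Sums of Squares*, AMS, 2008, Chapter 5.

[13] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.

[14] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Springer, 2006.

[15] K. Odani, The limit cycle of the van der Pol equation is not algebraic, *J. Differential Equations* 115 (1995).
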